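# Bayesian Phylogenetic Inference in Polynomial Time on Coalescent-Generated Alignments, for All Numbers of Taxa and Sites

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Sequential Monte Carlo (SMC) on phylogenetic forests was introduced in the hope that building trees from the leaves upward would let Bayesian inference scale to large data sets. Its consistency theory does not bound the cost of doing so. We prove that polynomial scaling is possible in a standard benchmark setting. Suppose that $n$ sequences of length $k$ are generated from Kingman's coalescent under a Jukes–Cantor or Kimura model with fixed positive rates. We give a bottom-up algorithm that uses $(nk)^C$ real-arithmetic operations to sample a topology and branch lengths from the posterior and to estimate the marginal likelihood. Its total variation error and relative error tend to zero, in expectation over the data, as $nk\to\infty$. No relation between $n$ and $k$ is assumed, so the result includes alignments far too short to determine the tree. The exponent $C$ is very large, and the algorithm is not meant for practical use. We also show that the original forest SMC algorithm, with its prior proposal and natural forest extension, can need a number of particles exponential in $k$ on four taxa. [Bayesian inference; coalescent; computational complexity; marginal likelihood; sequential Monte Carlo.]

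Bayesian phylogenetic analysis requires integration over a space of trees whose size is superexponential in the number of taxa. Bouchard-Côté et al. (2012) proposed to do this integration by merging forests, in the way that neighbor joining searches for a single tree. Their method, PosetSMC, generalizes the sampler of Teh et al. (2008) and has itself been extended in several directions (Wang et al. 2015; Moretti et al. 2021). They proved consistency as the number of particles grows, and they reported large gains over Markov chain Monte Carlo (MCMC) on data simulated from the coalescent with Kimura substitutions. This leaves open the question behind their work: can the posterior be computed at a cost polynomial in the size of the alignment?

Existing theory addresses neighboring questions. Mossel and Vigoda (2006) showed that MCMC can be exponentially slow on mixtures of trees. Štefankovič and Vigoda (2011) proved fast convergence for long sequences from one tree with sufficiently short branches. Dinh et al. (2018) studied the consistency and stability of SMC that adds taxa one at a time. For the coalescent importance samplers of Griffiths and Tavaré (1994) and Stephens and Donnelly (2000), Favero and Koskela (2024) proved that the normalized weights converge to one in large samples. Their theorem fixes the set of alleles and stops while a positive fraction of the lineages remains. Reconstruction algorithms (e.g., Daskalakis et al. 2011) run in polynomial time, but they return a point estimate and assume that the branches are long enough to be resolved.

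In this paper, we answer the question for coalescent-generated data with no restriction on the shape of the alignment. The hardest case is that of many taxa. The genealogy carries about $k\log n$ mutations, so when $n$ is much larger than this, most edges carry none. The sampler must then account for every resolution of the resulting polytomies, as well as for recurrent mutation and uncertain node heights. To our knowledge, no previous result gives a polynomial bound for this posterior uniformly in $n$ and $k$.

Several of our tools have precedents. Dynamic programming over clades underlies conditional clade distributions (Larget 2013), the exact but exponential cluster trellis (Greenberg et al. 2020), and generalized pruning, which computes a composite likelihood (Jun et al. 2023). Wu (2010) gave an exact dynamic program, exponential in general, for the infinite-sites likelihood. Clancy et al. (2025a,b) showed that root estimates and likelihood derivatives are insensitive to distant branches in a two-state model with short branches. We prove the bounds of this kind that we need by disagreement percolation (van den Berg 1993).

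We first fix notation and describe the algorithm. We then state the guarantees and give an example in which the original forest weights mislead. The longer proofs are in the appendices.

## Background and Notation

Let $X=\{1,\dots,n\}$, $n\ge2$, be the taxa, and let $\mathcal Y$ be an alignment with $k\ge1$ sites. Put $N=nk$ and $L=\log N$. Trees are rooted, binary, and ultrametric. We index the internal nodes from the root down, so that their heights satisfy $h_1>\dots>h_{n-1}>h_n:=0$. Let $h_{ab}$ be the height of the most recent common ancestor of leaves $a$ and $b$. Let $\Pi_s$ be the partition of $X$ that groups $a$ with $b$ when $h_{ab}\le s$.

The tree $T$ has the coalescent density (Kingman 1982)
$$p(t)=\exp\Big\{-\int_0^\infty\binom{|\Pi_s|}{2}ds\Big\}.$$
We use the standard bounds $\mathbb E h_i\le 2/i$ and $\mathbb E|\Pi_s|\le1+2/s$.

Sites evolve independently from a uniform root state. The $4\times4$ rate matrix $Q$ is *admissible*: it is symmetric, has positive off-diagonal entries, and has constant diagonal $-\mu$. This covers the Jukes–Cantor model and Kimura's two- and three-parameter models. Mutations therefore fall on the tree as a Poisson process of rate $\mu k$, each at a uniformly chosen site.

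We write $Z=\mathbb P(\mathcal Y)$ for the marginal likelihood, $\bar\pi_{\mathcal Y}$ for the posterior of $T$, and $\|\cdot\|$ for total variation distance. Probabilities refer to the joint law of the tree, its mutations, and the data. An event holds *with high probability* (whp) if its probability tends to one as $N\to\infty$, uniformly over the pairs $(n,k)$ under consideration. Positive constants $c,C$ may change from line to line. They depend only on $Q$ and are uniform over compact sets of admissible matrices.

We count real arithmetic, comparison, rounding, $\exp$, $\log$, and uniform random draws as single operations.

## Sampling from Pooled Partial States

### Overview

With the prior proposal, the weight of a merger in PosetSMC is the likelihood of the merged tree divided by the likelihoods of its two parts. This ratio depends on every branch of both parts, so different forests must be stored as different particles. We show that it can be replaced by a ratio that depends on a bounded neighborhood of the new node. Subtrees that agree near their roots can then be *pooled*, and dynamic programming sums over all of them at once.

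This replacement is accurate in the middle of the tree. Near the root, we use a sparse quadratic expansion of the log likelihood instead. Near the leaves, the clades cannot be listed, and we sum over mutation histories by counting lineages. Together these steps give a *pooled proposal* that works when $k\ge L^7$. Shorter alignments are first reduced to a problem with polylogarithmically many lineages.

### Algorithm Description

Let $\omega$ consist of a tree and, possibly, part of its mutation history. Write $p(\omega,\mathcal Y)$ for the joint density. A *proposal* is a polynomial-time procedure that draws $\omega$ from a subprobability density $q_{\mathcal Y}$ and computes the weight
$$w(\omega)=p(\omega,\mathcal Y)/q_{\mathcal Y}(\omega).$$
With the remaining probability it fails and returns weight zero. The algorithm makes $K$ independent draws. It returns their mean weight $\hat Z$ and one tree $\hat T$, selected in proportion to weight (or arbitrarily if all weights vanish).

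When $k\ge L^7$, we use the pooled proposal, which is constructed in Appendices 2–4. When $k<L^7$, we begin with the following variant of the proposal of Stephens and Donnelly (2000).

Put $\Theta=2\mu k$, and let $\kappa(y,x)$ be the probability that one mutation changes sequence $y$ into $x$. For a multiset $b$ of sequences, define
$$f_y(b)=\Big(1-\frac1n\Big)\frac{b_y}{|b|}+\frac{4^{-k}}n,\qquad \alpha_x(b)=\Theta\sum_y f_y(b)\kappa(y,x).\tag{1}$$
The *urn proposal* fixes $f=f(\mathcal Y)$ and $\alpha=\alpha(\mathcal Y)$ and moves upward from the leaves. With $j$ lineages, it waits for an exponential time of rate $j(j-1+\Theta)/2$ and picks a lineage uniformly. Suppose that this lineage carries $x$, as do $a$ others. With probability $a/(a+\alpha_x)$, it merges with one of them, chosen uniformly. Otherwise it is traced through a mutation to a sequence $y$, chosen in proportion to $f_y\kappa(y,x)$. The procedure stops when $m$ lineages remain, a moment that we call *level $m$*.

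## Theoretical Guarantees

**Theorem 1.** *For every admissible $Q$, there are a constant $C$ and a randomized algorithm that, on any alignment, returns $(\hat T,\hat Z)$ within $(nk)^C$ operations. If $\mathcal Y$ is generated from the coalescent with rate matrix $Q$, then*
$$\mathbb E\Big|\frac{\hat Z}{Z}-1\Big|+\mathbb E\big\|\mathbb P(\hat T\in\cdot\mid\mathcal Y)-\bar\pi_{\mathcal Y}\big\|\longrightarrow0\qquad\text{as }nk\to\infty,$$
*uniformly over $n\ge2$ and $k\ge1$.*

**Corollary 2.** *Suppose that $Q$ is unknown and is drawn from a prior that can be sampled and is supported on a compact set of admissible matrices. Then the same conclusions hold for the joint posterior of $(Q,T)$ and its marginal likelihood.*

Say that a proposal *covers* the posterior if $w(\omega^*)\le N^CZ$ whp. Here $\omega^*$ is the value that generated the data, and $w=\infty$ where $q_{\mathcal Y}$ vanishes. Given $\mathcal Y$, the value $\omega^*$ is a posterior draw, so our approximations need to be accurate only at the generating tree. The next lemma is the truncation argument of Chatterjee and Diaconis (2018).

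**Lemma 3.** *If $\mathbb P(w(\omega^*)>BZ)\le\eta$, then each expectation in Theorem 1 is at most $\sqrt{B/K}+3\eta$.*

*Proof.* Condition on $\mathcal Y$, and let $\eta_{\mathcal Y}$ be the conditional probability of the event. Put $W=w/Z$. Under the proposal, $W1[W\le B]$ has mean $1-\eta_{\mathcal Y}$ and variance at most $B$, and $W1[W>B]$ has mean at most $\eta_{\mathcal Y}$. The average $\bar W$ of the draws thus satisfies $\mathbb E|\bar W-1|\le\sqrt{B/K}+2\eta_{\mathcal Y}$.

For a set $A$ of trees, let $S_A=K^{-1}\sum_iW_i1[t_i\in A]$. The selection probability $S_A/\bar W$ is within $|\bar W-1|$ of $S_A$, and $\mathbb ES_A$ is within $\eta_{\mathcal Y}$ of $\bar\pi_{\mathcal Y}(A)$. Take the supremum over $A$ and average over $\mathcal Y$. □

We use two other elementary facts. By Markov's inequality, any fixed function $\zeta\ge0$ of the alignment satisfies
$$\zeta(\mathcal Y)\le NZ\sum_{y}\zeta(y)\quad\text{whp}.\tag{2}$$
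Also, probability densities $P,P'$ satisfy
$$P(P>2P')\le2\|P-P'\|.\tag{3}$$

The main work is in the next two propositions, proved in Appendices 1–4 and Appendix 5, respectively.

**Proposition 4.** *For $k\ge L^7$, there is a covering proposal.*

**Proposition 5.** *For $k<L^7$, there is an explicit $m=(\log n)^{O(1)}$, tending to infinity, with the following property. The expected Kullback–Leibler divergence of the posterior of the history below level $m$ from the urn proposal tends to zero.*

*Proof of Theorem 1.* By Lemma 3 it suffices to find a covering proposal, and by Proposition 4 we may assume that $k<L^7$. Then $n\to\infty$.

Run the urn proposal to level $m$, failing if it uses more than $N$ mutations. The generating history has $O(k\log n)$ mutations in expectation, so this restriction does not exclude it, whp. By Proposition 5, Pinsker's inequality, and (3), its ratio of posterior density to proposal density is at most 2, whp.

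The tree above level $m$ and the multiset $z$ of sequences at that level form an instance of the model with $m$ taxa. Given these sequences, that tree is independent of the lower history. The density ratios of the two stages therefore multiply. If $k\ge(\log mk)^7$, apply Proposition 4 to the smaller instance.

Otherwise $k\le(\log m)^8=(\log\log n)^{O(1)}$. Simulate the model with $m$ taxa and fail unless the resulting multiset is $z$. On success, match identical sequences uniformly at random. The proposal density is $P_m(z)$ times the posterior density, where $P_m$ is the law of $z$, and the weight is the reciprocal of a multinomial coefficient. Whp, $z$ contains at most $k\log^2m$ distinct sequences. There are at most $(4^k(m+1))^{k\log^2m}=n^{o(1)}$ such multisets. Hence $P_m(z)\ge1/n$ whp, and the proposal covers. □

*Proof of Corollary 2.* Draw $Q$ from its prior and use the proposal for that $Q$. Whp, the weight at the generating values is at most $N^C\mathbb P_Q(\mathcal Y)$. Take a net of mesh $N^{-3}$ and polynomial size in the parameter set, and let $Q'$ be the net point closest to $Q$. Coupling the mutation processes gives $\|\mathbb P_Q-\mathbb P_{Q'}\|=O(N^{-3}k\log n)$. By (3), $\mathbb P_Q(\mathcal Y)\le2\mathbb P_{Q'}(\mathcal Y)$ whp. Now apply (2) to the sum of $\mathbb P_{Q'}$ over the net. □

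## Example

The conclusion of Theorem 1 fails for the algorithm used in the main experiments of Bouchard-Côté et al. (2012). That algorithm proposes mergers from the prior, uses the natural forest extension, and resamples multinomially at every step. Its weights are the likelihood ratios described in the Overview section.

**Proposition 6.** *Let $n=4$. There are $c>0$ and a set $\mathcal U$ of trees of positive prior probability with the following property. Conditionally on $T\in\mathcal U$, if that algorithm uses $K\le e^{ck}$ particles, then the total variation distance between the law of its output and the posterior tends to one in probability as $k\to\infty$.*

*Proof.* Consider $((A,B),(C,D))$, with $A,B$ joined at height $h_3$ and $C,D$ at height $h_2$. At one site, let $I_1$ be the mutual information between $(A,B)$ and $C$, and let $I_2$ be that between $C$ and $D$.

In the limit $h_2=h_1$, $I_2$ equals the mutual information between $A$ and $C$, so $I_1-I_2=I(B;C\mid A)$. This is positive: for a nonconstant eigenfunction of $Q$, its values at $B$ and $C$ have conditional covariance equal to a positive multiple of its conditional variance at the parent of $A$. By continuity, $I_1-I_2>5c$ on a nonempty open set $\mathcal U$.

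Call a forest *good* if its mergers are the initial mergers of $T$, with heights correct to within $k^{-1/4}$. Pairwise distances estimate $T$ to within $k^{-1/3}$ whp. They do the same for a posterior draw, which has the same joint law with $\mathcal Y$. The posterior therefore concentrates on good trees.

Fix $T\in\mathcal U$. By the law of large numbers for site patterns, whp every good second merger has weight at most $e^{k(I_2+c)}$. From each good one-merger forest, the proposal has probability at least some $p_0>0$ of joining $(A,B)$ to $C$ so close to $h_1$ that the weight is at least $e^{k(I_1-c)}$. Call this a decoy. The probability of proposing a good second merger is $O(k^{-1/4})$.

If $j$ good one-merger particles are extended, the probability of obtaining a good forest and no decoy is at most $O(k^{-1/4})\,j(1-p_0)^{j-1}$. This is $o(1)$ uniformly in $j$. If there is a decoy, the probability that any good forest survives resampling is at most $K^2e^{-3ck}=o(1)$. The output is therefore good with probability $o(1)$. □

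## Discussion

For coalescent-generated data, uncertainty about the tree does not prevent polynomial-time Bayesian computation. Theorem 1 applies to a few long sequences, to a single site in a very large sample, and to every case in between. Proposition 6 shows that the way partial states are handled matters. The natural forest weights favor mergers with high mutual information, and these need not be the most recent ones. Pooling avoids discarding a subtree because another one scores better at an intermediate stage.

The result has three main limitations. First, the exponent is enormous and the proved convergence is slow. Second, the guarantee is an average over data from the assumed model, so it does not cover the marginal likelihood of a misspecified model. Third, the proof uses the short branches and bounded height of coalescent trees. Extensions to Yule and nonclock priors would need further ideas.

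Proposition 5 may be of separate use, since it concerns a simple sampler. For short alignments, that sampler is asymptotically exact until only polylogarithmically many lineages remain, even when the number of possible alleles grows with $n$. This supports the suggestion of Favero and Koskela (2024) to concentrate computation near the root.

## Appendix 1

### The Prior

Throughout Appendices 1–4, we assume $k\ge L^7$ and take $N$ large. Set
$$J=1000,\qquad M=\lceil\log\log k\rceil,\qquad \bar\imath=\max(i,M).$$
Divide the height axis into *cells* of width $\Delta=N^{-10}$, whose endpoints we call *grid heights*.

We first dominate the coalescent by a measure that factors over nodes. It has the form of a critical coalescent point process (Popovic 2004). Put $g(s)=1+ns/2$ and $\lambda=g'/g=1/(s+2/n)$.

The *birth process* starts with one lineage at height $N$ and runs down to height zero. Each lineage splits at rate $\lambda(s)$ and mutates at rate $\mu k$. A lineage at height $s'$ has a geometric number of descendants at height $s<s'$, with mean $g(s')/g(s)\le s'/s$.

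**Lemma 7.** *We have*
$$p(t)\le\tilde p(t):=e^n\prod_{i<n}g(h_i)^{-2},\qquad \int\tilde p\le e\,n^{3/2}.$$
*Moreover, an event concerning the tree and its mutations that has probability $O(N^{-5})$ under the birth process has probability $o(1)$ under the coalescent.*

*Proof.* Let $B_s=|\Pi_s|-1$, the number of internal nodes above $s$. Then
$$\binom{B_s+1}2\ge B_s^2/2\ge2\lambda B_s-2\lambda^2.$$
Integrating gives the first claim, since $\int2\lambda^2=n$ and $\int\lambda B_s=\sum_i\log g(h_i)$.

There are $n!(n-1)!/2^{n-1}$ ranked topologies, and $\int g^{-2}=2/n$. Hence $\int\tilde p=e^nn!/n^{n-1}\le en^{3/2}$.

With uniformly random leaf labels, the birth process gives an $n$-leaf tree with $h_1<N$ the density
$$\frac{2^{n-1}}{n!\,g(N)}\prod_i\frac{\lambda(h_i)}{g(h_i)}=\frac{n^{n-1}}{n!\,g(N)}\prod_ig(h_i)^{-2}\ge\frac{p(t)}{3N^4}.$$
Finally, $\mathbb P(h_1\ge N)\le2/N$. □

**Lemma 8.** *The following hold whp.*

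(a) *$h_i-h_{i+1}\ge\bar\imath^{-4}$ for all $i<n$; $h_i\le i^{-1/2}$ for all $i\ge M^{1/4}$; and $h_1\le\log\log M$.*

(b) *Every node of index $i\ge M$ has at least $J+1$ ancestors of index at least $i^{1/4}$.*

(c) *For $1/N\le s\le s'\le1$, every lineage at height $s'$ has at most $CLs'/s$ descendants at height $s$.*

*Proof.* (a) The gap $h_i-h_{i+1}$ is exponential with rate at most $i^2$, and $\sum_i i^2\bar\imath^{-4}=O(1/M)$. For the other two claims, apply Markov's inequality to $h_1$ and to $h_i$ at powers of two, and use monotonicity.

(b) The events that node $j<i$ is an ancestor of node $i$ are independent, with probabilities $2/(j+1)$. If $S$ counts those with $j\ge i^{1/4}$, then
$$\mathbb E6^{-S}=\prod_{i^{1/4}\le j<i}\Big(1-\frac{5}{3(j+1)}\Big)\le Ci^{-5/4}.$$
Thus $\mathbb P(S\le J)\le Ci^{-5/4}$. Sum over $i\ge M$.

(c) In the birth process, the expected number of lineages at any height is at most $N^2$. Use the geometric tail bound, take a union bound over lineages and dyadic $s,s'$, and apply Lemma 7. □

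## Appendix 2

### Candidate Clades and Low Subtrees

Let $s_0$ be $C_0L/k$ rounded up to a grid height, where $C_0$ is a large constant. Thus $s_0=O(k^{-6/7})$. A node is *upper* if its height is at least $s_0$. By Lemma 8(a), the root is upper whp. A *frontier* node is a child of an upper node that is not itself upper, and the subtree rooted there is a *low subtree*.

Let $d_{ab}$ be the Hamming distance between leaves $a$ and $b$. Given $T$, it is binomial with mean $k\psi(h_{ab})$, where
$$\psi(h)=1-\tfrac14\operatorname{tr}e^{2hQ}.$$
We have $\psi'(h)\ge ce^{-Ch}$, and $ch\le\psi(h)\le2\mu h$ on $[0,1]$.

**Lemma 9.** *In polynomial time one can list subsets of $X$ that, whp, include the clades of all upper and frontier nodes.*

*Proof.* Let $\mathcal P_j$ be the partition into connected components of the graph $\{d_{ab}\le j\}$. By Chernoff's bound, whp the following implications hold for all pairs and all $j\ge CL$:
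$$k\psi(h_{ab})\le j/2\ \Rightarrow\ d_{ab}\le j,\qquad k\psi(h_{ab})\ge2j\ \Rightarrow\ d_{ab}>j.\tag{4}$$
For $s\in[s_0,1]$, put $j(s)=\lfloor k\psi(s)/2\rfloor$. For a suitable constant $c_1>1$, it follows that $\Pi_{s/c_1}$ refines $\mathcal P_{j(s)}$, which in turn refines $\Pi_s$.

If $s_0\le s\le1/c_1$, a block of $\Pi_s$ is therefore a union of blocks of $\mathcal P_{j(s)}$ inside one block of $\mathcal P_{j(c_1s)}$. By Lemma 8(c), the latter contains at most $CL$ blocks of $\mathcal P_{j(s)}$.

If $s>1/c_1$, a block of $\Pi_s$ is a union of blocks of $\mathcal P_{j(1/c_1)}$. Whp there are at most $|\Pi_{1/c_1^2}|\le L$ of these, all inside the single block of $\mathcal P_k$.

So, for each $j\le j'\le k$ and each block of $\mathcal P_{j'}$ containing at most $CL$ blocks of $\mathcal P_j$, list all unions of those blocks. The list has at most $n(k+1)^22^{CL}$ members. □

Within a low subtree, call a site *recurrent* if it mutates at least twice.

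**Lemma 10.** *Whp, each low subtree has at most 7 recurrent sites, carrying at most 14 mutations in total. In polynomial time one can list sequences that, whp, include those at all frontier nodes.*

*Proof.* By Lemma 8(c), each low subtree has total length at most
$$\frac nN+\int_{1/N}^{s_0}\frac{CLs_0}{s}\,ds\le \frac{CL^3}{k}.$$
Whp each therefore carries at most $CL^3$ mutations. The probability that eight of these hit sites already used is at most $(CL^6/k)^8\le Ck^{-8/7}$. There are $|\Pi_{s_0}|\le k$ low subtrees whp, so a union bound proves the first claim.

For an internal frontier node, take leaves $a,b$ below its two different children. At each nonrecurrent site, the node agrees with $a$ or with $b$. By (4), $d_{ab}\le CL$. It thus suffices to list the observed sequences and all sitewise mixtures of pairs at distance at most $CL$, with up to seven further changes. □

Cut a low subtree at its mutations at nonrecurrent sites, and call the pieces *classes*. The *children* of a class are the cut mutations on its lower boundary. A class can have too many children for us to enumerate all their subsets. We show that only polynomially many subsets are needed.

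Fix a grid height $s$. For a mutation $e$ with $n_e$ descendant leaves, put $r_e=n_e/g(s)$. Guess that $e$ lies below $s$ with probability $1-r_e/2$ if $r_e\le1$, and with probability $1/(2r_e)$ otherwise. Make these guesses independently.

A set of children is *plausible at $s$* if it is guessed with probability at least $N^{-C_1}$. There are at most $N^{C_1}$ such sets. A depth-first search that discards partial guesses below this threshold lists them in polynomial time.

**Lemma 11.** *If $C_1$ is large enough, then whp, for every class and every grid height $s\le s_0$, the set of its children below $s$ is plausible.*

*Proof.* Let $\chi_e\ge0$ be minus the logarithm of the probability of guessing correctly about $e$. Cut the whole tree at all mutations, and call the pieces *clones*. By Lemma 10, a class meets at most 15 clones. It suffices to bound $\sum_e\chi_e$ by $CL$ for every clone, where the sum is over the mutations on its lower boundary. By Lemma 7, we may work in the birth process.

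Consider a mutation at height $\tau$, and put $\beta=g(\tau)/g(s)$ and $G=n_e/g(\tau)$, so that $r_e=\beta G$. The geometric law gives $\mathbb EG=1$ and $\mathbb P(G\le x)\le x$. Hence $\mathbb EG^{1/2}\le1$ and $\mathbb EG^{-1/2}\le2$.

By the definition of the guesses, $e^{\chi_e/2}-1$ is at most $\sqrt{2r_e}$ if $\tau<s$, and at most $\sqrt{2/r_e}$ otherwise. Convexity then gives
$$\xi(\tau):=\mathbb Ee^{\chi_e/24}-1\le\tfrac1{12}\big(\mathbb Ee^{\chi_e/2}-1\big)\le\tfrac14\min(\beta,1/\beta)^{1/2}.$$
Since $\lambda\,d\tau=d\beta/\beta$, it follows that $y(\tau):=\int_0^\tau\xi\lambda\le1$.

Put $U=1+\mu ky/\lambda$. Then $U(0)=1$, and
$$U'-\lambda(U^2-U)-\mu k(1+\xi-U)=\mu k(U-1)(1-y)\ge0.$$
Let $A_\tau$ be the number of lineages of a given clone at height $\tau$. The last inequality says that
$$U(\tau)^{A_\tau}\prod_{e\text{ above }\tau}(1+\xi(\tau_e))$$
is a nonnegative supermartingale as $\tau$ decreases, where the product is over the lower boundary of the clone. Given the clone, the subtrees below these mutations are independent. Therefore
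$$\mathbb E\exp\Big(\sum_e\chi_e/24\Big)=\mathbb E\prod_e(1+\xi(\tau_e))\le1+\mu k(N+1).$$
This bound holds conditionally on the starting point of the clone. The expected number of clones and the number of grid heights are polynomial in $N$. Markov's inequality and a union bound give $\sum_e\chi_e\le CL$ for all of them, except with probability $O(N^{-5})$. □

A *low history* specifies a low subtree, its root sequence, and all its mutations. Call it *allowed* if:

- it has at most seven recurrent sites;
- the conclusion of Lemma 11 holds for it; and
- no two mergers or mutations in a class or on its boundary share a cell.

All generating low histories are allowed whp. For the last condition, mergers are at least $N^{-4}$ apart by Lemma 8(a). Mutations occur at total rate at most $\mu N$, so the expected number of other coincidences is $O(N^2\Delta)$.

For a frontier node $v$, the density of its root sequence and mutations, given the subtree, is
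$$\Lambda_v=4^{-k}\exp\Big\{-\mu k\Big(h_v+\sum_uh_u\Big)\Big\}\prod_{\text{mutations }a\to a'}Q(a,a'),\tag{5}$$
where $u$ ranges over the internal nodes of the subtree. Give the history the weight $\Lambda_v\prod_ug(h_u)^{-2}$, evaluated with all heights rounded down to the grid.

**Lemma 12.** *Fix a clade $A$, a root sequence $x$, and a cell for the root height. In polynomial time one can integrate this weight over the allowed histories consistent with $\mathcal Y$, and sample a history in proportion to it.*

*Proof.* The case $|A|=1$ is immediate. Otherwise, sum over the set $B$ of recurrent sites, $|B|\le7$.

For a site $i\notin B$, let $A_i$ be the set of leaves in $A$ that differ from $x$ at $i$. If $A_i$ is empty, the site does not mutate. Otherwise $A_i$ is exactly the set of leaves below its one mutation. The total weight is zero unless these sets are nested or disjoint and each $A_i$ has a single state at site $i$.

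Mutations with equal sets lie on one edge, and all their orders have equal weight. Fix one order, multiply by the number of orders, and permute uniformly when sampling. As in the construction of a perfect phylogeny (Gusfield 1991), the classes, their leaves, and their children are now determined.

Call the states of a lineage at the sites in $B$ its *color*. Process the classes from the leaves upward. Within a class, start from its leaves and scan the cells upward, recording:

- the plausible set of children already attached;
- the number of lineages of each color; and
- for each site in $B$, the number of mutations so far, including those in attached subtrees, capped at two.

There are at most $N^{C_1}(n+1)^{4^7}3^7$ states per cell. A cell contains no event, a merger within a color, a change of color at one site, or the attachment of a child. If a color has $j$ lineages, the multiplicities of a merger and of a given color change are $\binom j2$ and $j$. Each new event contributes the cell width $\Delta$ and its factor from the weight. An attached child contributes its previously computed total for that cell, color, and vector of counts.

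A class can end, with its own mutation, once all its children are attached and one lineage remains. The root class must end with a merger in the given cell, with the color of $x$ and with all counts equal to two.

Every allowed history is counted once, because it determines $B$ and its sequence of states. To sample, trace the recursion backward, choose uniformly among equivalent lineages, and place each event uniformly in its cell. □

## Appendix 3

### Localizing the Likelihood

Fix a tree and one site, and let $\sigma$ denote the states at the nodes. Given a set $O$ of observed nodes, call a node *branching* if the subtrees of both its children meet $O$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\sigma_O$, and let $D=\{u:\sigma_u\ne\sigma'_u\}$.

**Lemma 13.** (a) *Suppose that $\phi,\phi'$ are bounded by one and depend only on $\sigma_O$ and on the states in node sets $F,F'$, respectively. Then*
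$$\mathbb E|\operatorname{Cov}(\phi,\phi'\mid\sigma_O)|\le2\,\mathbb P(D\text{ contains a path from }F\text{ to }F').$$
(b) *The probability that $D$ contains a downward path of $J$ branching nodes starting at $u$ is at most $Ch_u^{J/2}$.*

*Proof.* (a) The covariance is half the conditional mean of $(\phi(\sigma)-\phi(\sigma'))(\phi'(\sigma)-\phi'(\sigma'))$. Exchange $\sigma$ and $\sigma'$ on all components of $D$ that meet $F$. This preserves $D$. It also preserves the joint law, since the copies agree at the nodes bordering each component. If none of these components meets $F'$, the exchange reverses the sign of the product.

(b) Work in the subtree spanned by $O$, suppressing unobserved nodes with one child. The component of $D$ at and below $u$ has some size $j\ge J$, and there are at most $4^j$ possible components of this size. Such a component has $j+1$ edges leaving it downward, each of length at most $h_u$.

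The copies disagree at the top of each such edge and agree at the bottom. One copy therefore changes state on at least half of these edges. Each copy has the unconditional law of $\sigma$, so for small $h_u$ the probability is at most
$$\sum_{j\ge J}4^j\,2^{j+2}(\mu h_u)^{(j+1)/2}\le Ch_u^{J/2}.$$
For other values of $h_u$, enlarge $C$. □

From now on, $\omega$ consists of the tree and its low histories, and we write $p(\omega,\mathcal Y)=p(t)\Lambda(\omega)$. For a set $O$ of nodes, let $P_t(O)$ be the probability, given $t$, of the sequences that $\omega$ and $\mathcal Y$ assign to $O$. It can be computed by peeling (Felsenstein 1981).

The *representative* of a node is its smallest descendant leaf. For an upper or frontier node $v$, define two sets:

- $V_v$ consists of the frontier nodes at or below $v$ and their representatives.
- $R_v\subset V_v$ consists of the frontier nodes at most $J$ edges below $v$, and the representatives of all upper or frontier nodes at most $J$ edges below $v$. In both cases $v$ itself counts.

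If $v$ is upper with children $v',v''$, then $R_v\subset R_{v'}\cup R_{v''}$. The Markov property and telescoping give
$$\Lambda=\prod_{v\text{ frontier}}\Lambda_v\prod_{v\text{ upper}}\frac{P_t(V_v)}{P_t(V_{v'})P_t(V_{v''})}.$$

Put $m_1=\lceil k^{1/200}\rceil$ and $m_2=m_1^4$. The *crown* consists of the upper nodes of index at most $m_1$. Let $\mathcal W$ be the set of their children outside the crown, and put $O_*=\bigcup_{v\in\mathcal W}R_v$. For any tree whose root is upper, define
$$\Lambda'=\prod_{v\text{ frontier}}\Lambda_v\cdot\frac{P_t(O_*)}{\prod_{v\in\mathcal W}P_t(R_v)}\cdot\prod_{\substack{v\text{ upper,}\\\text{not in crown}}}\frac{P_t(R_{v'}\cup R_{v''})}{P_t(R_{v'})P_t(R_{v''})}.\tag{6}$$

**Lemma 14.** *For each such tree, $\Lambda'$ is a probability density for the data, frontier sequences, and low mutations. Whp, $\Lambda(\omega^*)\le2\Lambda'(\omega^*)$.*

*Proof.* Consider one site, with true law $P$, and let $P_v$ be the marginal on $V_v$. We build a junction-tree law (Lauritzen and Spiegelhalter 1988). At a frontier node, put $P'_v=P_v$. At an upper node outside the crown, put
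$$P'_v=P\big(\sigma_{\cup_uR_u}\big)\prod_uP'_u(\sigma_{V_u}\mid\sigma_{R_u}),\tag{7}$$
where $u$ ranges over its children. At the root, use the same formula with $u$ ranging over $\mathcal W$.

By induction, $P'_u$ and $P_u$ agree on $R_u$ outside the crown. Take the product of $P'_{\rm root}$ over sites, and multiply by the true conditional densities $\Lambda_v/P_t(V_v)$ of the low histories. The result is (6), which proves the first claim.

Let
$$\varepsilon_u=\mathbb E\big\|P(\sigma_u\in\cdot\mid\sigma_{V_u})-P(\sigma_u\in\cdot\mid\sigma_{R_u})\big\|.$$
Starting from $P$, resample $\sigma_{V_u}$ from $P'_u(\cdot\mid\sigma_{R_u})$. The other subtrees depend on $\sigma_{V_u}$ only through $\sigma_u$, so this changes the joint law by at most $\varepsilon_u+\|P_u-P'_u\|$. Doing this for every $u$ in (7) produces $P'_v$. Markov kernels contract total variation, so by induction
$$\|P_{\rm root}-P'_{\rm root}\|\le\sum_{u\text{ upper, not in crown}}\varepsilon_u .$$

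Let $F$ be the set of upper nodes exactly $J$ edges below $u$. Given $\sigma_F$ and $\sigma_{R_u}$, the state $\sigma_u$ is independent of $\sigma_{V_u}$. By convexity,
$$\varepsilon_u\le\mathbb E\big\|P(\sigma_u\in\cdot\mid\sigma_F,\sigma_{R_u})-P(\sigma_u\in\cdot\mid\sigma_{R_u})\big\|=\frac12\sum_a\mathbb E\operatorname{Cov}\big(1[\sigma_u=a],\phi_a\mid\sigma_{R_u}\big),$$
where $\phi_a$ is the sign of the difference between the two conditional probabilities of $a$.

A path from $u$ to $F$ begins with $J$ nodes that are branching for $R_u$. If $u$ has index $i$, Lemmas 13 and 8(a) thus give $\varepsilon_u\le Ci^{-J/4}$. Over all $k$ sites, the total variation distance is at most $Ck\sum_{i>m_1}i^{-250}=o(1)$. Apply (3). □

Every factor of (6) except $P_t(O_*)$ depends on one low history or on a bounded neighborhood of one node. We now treat this last factor. If $n-1<m_2$, “the first $m_2$ nodes” means all internal nodes.

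**Lemma 15.** *In polynomial time one can compute an ordered list of splits, a box $\mathcal B$ of heights with grid endpoints, and a quadratic polynomial $\tilde\ell$, such that the following hold whp.*

(a) *The splits are those of the first $m_2$ nodes of $T$, and the heights of these nodes lie in $\mathcal B$. The intervals of $\mathcal B$ are disjoint, and they lie above $s_0$ and above all other nodes of $T$.*

(b) *For trees with these first splits and with heights $h\in\mathcal B$, the set $O_*$ is a fixed set of leaves, and $\log P_t(O_*)$ is a function $\ell(h)$.*

(c) *$|\ell-\tilde\ell|\le\log k$ on $\mathcal B$, and each monomial of $\tilde\ell$ involves only nodes at most $2J$ edges apart.*

*Proof.* Condition on a tree satisfying Lemma 8, with heights $h^*$.

(a) On $[0,h_1^*+1]$ we have $\psi'\ge2/M$. By Hoeffding's inequality, whp all the estimates $\psi^{-1}(d_{ab}/k)$ have error $O(M\sqrt{L/k})=o(m_2^{-4})$. By Lemma 8(a), single linkage therefore recovers the first $m_2$ splits in order.

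Let $\hat h_i$ be the estimate given by the representatives of the two children of node $i$. For this pair, Chebyshev's inequality gives
$$\mathbb P\big(|d_{ab}/k-\psi(h_i^*)|>\bar\imath k^{-1/2}\big)\le\bar\imath^{-2}.$$
These probabilities sum to $O(1/M)$. So whp $|\hat h_i-h_i^*|\le\bar\imath^2k^{-1/2}/2$ for all these nodes. Define $\mathcal B$ by
$$|h_i-\hat h_i|\le\bar\imath^2k^{-1/2},$$
with endpoints rounded inward. Its widths and $s_0$ are $o(m_2^{-4})$, which proves (a).

(b) By Lemma 8(b), every internal node at most $J+1$ edges below a crown node has index at most $m_2$, and so is upper. This proves (b). It also shows that the branching nodes for $O_*$ are among the first $m_2$ nodes. They form a set closed under taking ancestors.

(c) Work in the tree spanned by $O_*$, with one-child nodes suppressed. Throughout $\mathcal B$, the edges at node $i$ have length at least $\bar\imath^{-4}/2$. For $r\le3$, the $r$th derivative of $\log e^{sQ}(a,a')$ in $s$ is $O(\min(s,1)^{-r})$, because the off-diagonal rates are positive. Differentiating the sum over hidden states shows that all third derivatives of $\ell$ are $O(km_2^{12})$.

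The box has $\ell^1$-diameter at most $2m_2^3k^{-1/2}$. The second-order Taylor polynomial of $\ell$ at $\hat h$ therefore has error $O(m_2^{21}k^{-1/2})=o(1)$ on $\mathcal B$. The same bound applies to the effect of evaluating its Hessian entries at $h^*$ instead of $\hat h$.

Obtain $\tilde\ell$ by deleting from this polynomial the terms for *far* pairs, namely those more than $2J$ edges apart. Then
$$\sup_{\mathcal B}|\ell-\tilde\ell|\le o(1)+\frac1k\sum_{i<j\text{ far}}\bar\imath^2\bar\jmath^2\,|\partial_i\partial_j\ell(h^*)|.\tag{8}$$

Let $\phi_i$ be the derivative in $h_i$ of the log probability of all the states at one site. It depends only on the states at $i$ and its neighbors, and $|\phi_i|\le C\bar\imath^4$. For a far pair, $\partial_i\partial_j\ell$ is the sum over sites of $\operatorname{Cov}(\phi_i,\phi_j\mid\sigma_{O_*})$.

A path joining the two neighborhoods contains every interior node of the path from $i$ to $j$. These nodes include a downward path of $J$ branching nodes that starts at one of the $J$ nearest ancestors of $j$. Indeed, if the common ancestor of $i$ and $j$ is at least $J$ edges above $j$, take those $J$ ancestors. Otherwise start at the common ancestor and descend toward $i$.

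For $j\ge M$, Lemma 8 shows that the starting node has height at most $j^{-1/8}$. By Lemma 13, the expectation of the last term in (8) is thus at most
$$C\sum_{j<M}M^{13}+C\sum_{j\ge M}j^{13-J/16}=O(M^{14})=o(\log k).$$
Markov's inequality completes the proof. □

## Appendix 4

### Proof of Proposition 4

Let $\mathcal G$ be the set of $\omega$ satisfying the following conditions:

1. The first $m_2$ nodes have the splits from Lemma 15 and heights in $\mathcal B$, and all other nodes lie below the intervals of $\mathcal B$.
2. The upper and frontier clades, and the frontier sequences, belong to the lists from Lemmas 9 and 10.
3. All low histories are allowed.
4. After heights are rounded down to the grid, the lengths of edges at upper nodes and the heights of internal frontier nodes are at least $N^{-5}$.

The preceding results show that $\omega^*\in\mathcal G$ whp. Define
$$\tilde\gamma(\omega)=\tilde p(t)\,\Lambda'(\omega)\,e^{\tilde\ell(h)-\ell(h)}\,1[\omega\in\mathcal G].$$

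*Coverage.* Lemmas 7, 14, and 15 give, whp,
$$p(\omega^*,\mathcal Y)\le2k\,\tilde\gamma(\omega^*),\qquad\int\tilde\gamma\le k\,\zeta(\mathcal Y),\qquad\text{where }\zeta(\mathcal Y)=\int\tilde p\,\Lambda'\,d\omega.$$
Since $\Lambda'$ is a probability density for each tree, $\sum_y\zeta(y)\le en^{3/2}$. By (2), the density proportional to $\tilde\gamma$ satisfies $w(\omega^*)\le2ek^2n^{3/2}NZ$ whp.

*Rounding.* The function $\log\tilde\gamma$ does not depend on the mutation heights. By condition 4, its derivative in each node height is $O(kN^5)$. Rounding these heights down therefore changes it by $O(nkN^5\Delta)=o(1)$. We take $q_{\mathcal Y}$ proportional to the rounded function on $\mathcal G$, and this proposal still covers.

*Computation.* The *patch* of a node is the part of the tree at most $2J$ edges below it, stopped at the frontier. Each node of a patch is labeled by its clade and height cell, and also by its sequence if it is a frontier node. A patch has boundedly many nodes, each with polynomially many possible labels. Hence there are polynomially many patches.

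Lemma 12 sums out the low history below each labeled frontier node. Every remaining factor and constraint is a function of one patch. In particular, membership in the crown is determined by the clade, and each monomial of $\tilde\ell$ can be assigned to the most recent common ancestor of its nodes.

Process the patches in order of increasing root clade size. The total weight of all completions of a patch is its own factor times, for each child, the sum of the totals of the compatible patches rooted at that child. Summing over patches with root clade $X$ gives the normalizing constant. Tracing this recursion backward, with Lemma 12 at the frontier and uniform heights within cells, samples $q_{\mathcal Y}$ exactly.

The numerator $p(t)\Lambda(\omega)$ of the weight is computed from (5) by peeling. If some step is undefined on a given alignment, or the total weight is zero, the proposal fails. All lists have polynomial size by construction, so the time bound holds on every input. □

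## Appendix 5

### Proof of Proposition 5

Here $n\to\infty$ and, for large $n$, $k\le(\log n)^8$. Set
$$\Gamma=(\log n)^9,\qquad\delta=\Gamma^{-10},\qquad m_0=\lceil\delta^{-6}\rceil,\qquad m=m_0^3.$$
Let $\nu$ be the number of mutations on $T$. At most $\nu+1$ distinct sequences occur on the tree. The tree length has mean $O(\log n)$ and bounded variance, so $\mathbb E(\nu+1)^2=O(\Gamma^2)$.

In this appendix we regard $\mathcal Y$ as a multiset. Let $P_j$ be the law of a sample of size $j$. Let $z$ be the multiset at level $m$, and let $z'$ be a uniform subsample of $m$ leaves. Both have law $P_m$. We use this fact to cancel the unknown sampling probabilities.

**The weight.** Read downward, the history from $z$ to $\mathcal Y$ gives a word $\mathbf w$ whose letters are “$x$ splits” and “$y$ mutates to $x$.” Given the word, the posterior and the proposal have the same exponential holding times and the same uniform choices among identical lineages. It therefore suffices to compare the laws of the word.

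Let $b$ be the multiset before a letter, and let $j$ be the number of lineages after it. In the urn description of the coalescent (Ethier and Griffiths 1987), the two kinds of letter contribute to $\mathbb P(\mathbf w\mid z)$ the factors
$$\frac{b_x}{j-1+\Theta}\qquad\text{and}\qquad\frac{\Theta\,b_y\,\kappa(y,x)}{j(j-1+\Theta)}.$$
With $f=f(\mathcal Y)$ and $\alpha=\alpha(\mathcal Y)$, they contribute to the proposal probability $q(\mathbf w)$ the factors
$$\frac{b_x+1}j\cdot\frac{b_x}{b_x+\alpha_x}\qquad\text{and}\qquad\frac{b_x+1}j\cdot\frac{\Theta f_y\kappa(y,x)}{b_x+\alpha_x}.$$
Define
$$\Phi_\alpha(b)=\sum_x\log\frac{\alpha_x(\alpha_x+1)\cdots(\alpha_x+b_x-1)}{b_x!},\qquad a_*=\sum_{j=m+1}^n\log\frac j{j-1+\Theta},$$
and put $F_\alpha(b)=\Phi_\alpha(\mathcal Y)-\Phi_\alpha(b)$. The ratios of the factors telescope to give
$$\log\frac{\mathbb P(\mathbf w\mid z)}{q(\mathbf w)}=a_*+F_{\alpha(\mathcal Y)}(z)+\sum_{\text{mutations in }\mathbf w}\log\rho,\qquad\rho=\frac{b_y-1+\alpha_y}{(j-1+\Theta)f_y}.$$
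The expected divergence is therefore
$$\mathcal D=\mathbb E\Big[\log P_m(z)-\log P_n(\mathcal Y)+a_*+F_{\alpha(\mathcal Y)}(z)+\sum\log\rho\Big].\tag{9}$$

**Cancellation.** Let $H(z'\mid\mathcal Y)$ be the subsampling probability. Consider a Dirichlet–multinomial sample with parameter $\alpha$, where $\sum_x\alpha_x=\Theta$. The conditional probability that its first $n$ draws form $\mathcal Y$, given that its first $m$ form $z'$, is
$$H(z'\mid\mathcal Y)\exp\{a_*+F_\alpha(z')\}.$$
Taking $\alpha=\alpha(z')$ and multiplying by $P_m(z')$ gives a probability law for $(z',\mathcal Y)$. The divergence of the true law $P_n(\mathcal Y)H(z'\mid\mathcal Y)$ from this law is nonnegative:
$$0\le\mathbb E\big[\log P_n(\mathcal Y)-\log P_m(z')-a_*-F_{\alpha(z')}(z')\big].$$
Adding this to (9), and using the fact that $z$ and $z'$ have the same law, we get
$$\mathcal D\le\mathbb EF_{\alpha(\mathcal Y)}(z)-\mathbb EF_{\alpha(z')}(z')+\mathbb E\sum\log\rho.\tag{10}$$

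**A typical event.** Let $\mathcal E$ be the event that all of the following hold.

1. In $z'$, and at every stage from level $m_0$ down, each sequence has frequency within $\delta^2$ of its frequency in $\mathcal Y$.
2. Every mutation below level $m_0$ falls on a sequence whose current frequency is at least $3\delta$.
3. Every lineage at level $m_0$ has a descendant in the subsample.

For condition 1, the fraction of lineages descended from carriers of $x$ at level $m_0$ is a Pólya urn martingale. The variances of these martingales sum to at most $1/m_0$. The fraction of lineages that have acquired a mutation since level $m_0$ is a submartingale with mean at most $\sum_{j>m_0}\Theta/(j(j-1))\le\Theta/m_0$. Apply Doob's inequalities with threshold $\delta^2/4$, and Chebyshev's inequality for the subsample. The failure probability is $O(\delta^{-4}/m_0+\Theta\delta^{-2}/m_0)=O(\delta)$.

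Each mutation falls on a uniformly chosen lineage, and sequences of frequency below $3\delta$ have total frequency at most $3\delta(\nu+1)$. Condition 2 thus fails with probability at most $3\delta\,\mathbb E[\nu(\nu+1)]=O(\delta\Gamma^2)$.

The numbers of leaves below the lineages at level $m_0$ form a uniform composition of $n$. Each takes any given value with probability at most $m_0/(n-1)$. Condition 3 thus fails with probability at most
$$\frac{m_0^2}{n-1}\sum_{i\ge1}e^{-im/n}\le\frac2{m_0}.$$
Altogether, $\mathbb P(\mathcal E^c)=O(\Gamma^{-8})$.

**Comparison of the terms in (10).** Put $\varepsilon=2\delta\min_{a\ne a'}Q(a,a')$. Let $\Phi^+_\alpha$ be $\Phi_\alpha$ with the first factor $\alpha_x$ of each nonempty product replaced by $\max(\alpha_x,\varepsilon)$. Put $G(b)=\Phi^+_{\alpha(b)}(b)$, which is a function of $b$ alone.

On $\mathcal E$, consider the mutations below level $m_0$. Each of their source sequences $y$ occurs in all three of $\mathcal Y,z,z'$, with $f_y\ge\delta$ in each. By (1), each of their target sequences $x$ has $\alpha_x\ge\varepsilon$ for all three. By condition 3, a sequence that is neither a source nor a target occurs in all three or in none.

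Let $(b,\alpha)$ be either $(z,\alpha(\mathcal Y))$ or $(z',\alpha(z'))$. On $\mathcal E$, a sequence in exactly one of $b$ and $\mathcal Y$ is a target, so its first factor is unchanged in $\Phi^+$. For a sequence in both, the first factor cancels. Hence
$$F_\alpha(b)=\Phi^+_\alpha(\mathcal Y)-\Phi^+_\alpha(b).$$
Since $\kappa$ is doubly stochastic, condition 1 gives $|\alpha_x(\mathcal Y)-\alpha_x(b)|\le\Theta\delta^2$. The term of $\Phi^+_\alpha$ belonging to $x$ is Lipschitz in $\alpha_x$, with constant $1/\varepsilon+1+\log n=O(1/\delta)$. Therefore, on $\mathcal E$,
$$|F_\alpha(b)-G(\mathcal Y)+G(b)|\le C(\nu+1)\Gamma\delta.\tag{11}$$
Conditions 1 and 2 also give $\rho\le1+O(\delta)$ for every mutation in $\mathbf w$.

Off $\mathcal E$, we still have $\Theta4^{-k}/n\le\alpha_x\le\Theta$ and $\sum_{i=1}^n\log(1+\alpha_x/i)\le C\Gamma$. The left side of (11) is then at most $C(\nu+1)\Gamma$. Also $\rho\le1/f_y\le n4^k$, so $\log\rho\le C\Gamma$.

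Finally, $\mathbb EG(z)=\mathbb EG(z')$. Substituting these bounds into (10) and using the Cauchy–Schwarz inequality gives
$$\mathcal D\le C\Gamma\,\mathbb E\big[(\nu+1)(\delta+1_{\mathcal E^c})\big]\le C\Gamma^2\big(\delta+\mathbb P(\mathcal E^c)^{1/2}\big)=O(\Gamma^{-2}).\qquad\square$$
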